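\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\bR}{\mathbb R}
\newcommand{\bZ}{\mathbb Z}
\newcommand{\cB}{\mathcal B}
\newcommand{\cE}{\mathcal E}
\DeclareMathOperator{\sinc}{sinc}
\DeclareMathOperator{\supp}{supp}

\begin{document}
\title{\bf A Short Proof of the Lower Error Bound for the Gaussian Regularized Shannon Sampling Series}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Gaussian regularized Shannon series recovers a function of bandwidth $0<\delta<\pi$ from $2n$ samples, with an exponentially small error if the variance $r^2$ is well chosen. For $\delta<\pi/2$, and under restrictions on $r$ and $n$, R.~Lin proved an explicit lower bound for its worst-case error. We give a short proof of that bound. Halfway between two samples, the error of the untruncated series at each frequency is a Gaussian average of a square wave with values $0$ and $2$, so there is no cancellation to control. The resulting inequality has a larger constant than Lin's and holds for all $0<\delta<\pi$, $r>0$ and $n\ge2$. The same representation sharpens Lin's upper bound. It also shows that, for fixed $\delta$ and $r^2=(n-1)/(\pi-\delta)$, the worst-case error over the unit ball of the Paley--Wiener space has exact order $n^{-1}e^{-(\pi-\delta)n/2}$.
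\end{abstract}

\section{Introduction}

By the sampling theorem \cite{Shannon}, a square-integrable function of bandwidth at most $\pi$ is the sum of its cardinal series. That series converges slowly. When the bandwidth is smaller than $\pi$, one can speed it up by damping the sinc kernel with a Gaussian, as suggested by Wei \cite{Wei}. This gives the {\it truncated Gaussian regularized Shannon sampling series}
\[
(S_{n,r}f)(t):=\sum_{j=-n+1}^{n}f(j)\sinc(t-j)\,e^{-\frac{(t-j)^2}{2r^2}},\qquad t\in(0,1),
\]
where $\sinc x:=\sin(\pi x)/(\pi x)$. We use the Fourier transform $\hat f(\xi):=\frac1{\sqrt{2\pi}}\int_\bR f(x)e^{-ix\xi}dx$ and the {\it Paley--Wiener space}
\[
\cB_\delta:=\{f\in L^2(\bR)\cap C(\bR):\supp\hat f\subseteq[-\delta,\delta]\},
\]
equipped with the $L^2$ norm. The quantity of interest is the worst-case error
\[
\cE_{n,r,\delta}:=\sup_{\|f\|_{\cB_\delta}\le1}\ \sup_{t\in(0,1)}|f(t)-(S_{n,r}f)(t)|.
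\]

Upper bounds for this error were obtained in \cite{Qian,Micchelli,LinZhang}. For $r^2=(n-1)/(\pi-\delta)$, the last of these gives $O(n^{-1/2}e^{-(\pi-\delta)n/2})$, which is also the rate quoted in the recent papers \cite{ChenZhang26,HuangZhang}. The first lower bound is due to Lin \cite{Lin}. Chen and Zhang \cite{ChenZhang19} later showed that no choice of variance improves the exponent $(\pi-\delta)/2$. Their estimates involve unspecified constants; see the account in \cite[Remark 3.2]{KPT}.

The purpose of this note is to simplify the proof of Lin's explicit bound \cite[Theorem 1.1]{Lin}. We prove it in the following stronger form.

\begin{theorem}\label{lower}
Let $0<\delta<\pi$, $r>0$ and $n\ge2$. Then
\begin{equation}\label{main}
\cE_{n,r,\delta}\ge\frac1{\pi\sqrt{2\delta}}\Big[D_{r,\delta}\,\frac{e^{-\frac{(\pi-\delta)^2r^2}{2}}}{r^3}-\frac{2\sqrt2\,r^2e^{-\frac{(n-1)^2}{2r^2}}}{n(n+\frac12)(n-1)\sqrt\pi}\Big],
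\end{equation}
where
\[
D_{r,\delta}:=\frac{2(1-e^{-2\pi^2r^2})}{\big(1+(\pi-\delta)^{-2}r^{-2}\big)^2}\cdot\frac1{\pi+\delta}\Big(\frac1{\pi-\delta}-\frac{e^{-2\pi\delta r^2}}{\pi+\delta}\Big)>0.
\]
If moreover $0<\varepsilon<1$ and $r\ge\frac{2}{\sqrt{\varepsilon(2+\varepsilon)}(\pi-\delta)}$, then $D_{r,\delta}$ exceeds
\[
C_{r,\delta,\varepsilon}:=\sin\Big(\frac\delta2\Big)\Big[\frac{4}{(2+\varepsilon)(\pi+\delta)\delta}\Big(\frac{2}{(2+\varepsilon)(\pi-\delta)}-\frac{e^{-2\pi\delta r^2}}{\pi+\delta}\Big)-\frac{2}{(2\pi-\delta)(\pi-\delta)^2}\Big],
\]
so that \eqref{main} holds with $C_{r,\delta,\varepsilon}$ in place of $D_{r,\delta}$.
\end{theorem}

The last assertion is Lin's theorem. Lin assumes in addition that $\delta<\pi/2$, $C_{r,\delta,\varepsilon}>0$, $r^2\le(n-1)/(\pi-\delta)$, and that $n$ is sufficiently large. The inequality needs none of these conditions, although its right-hand side is positive only when $n$ is large enough in terms of $r$ and $\delta$.

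The difficulty in the theorem is to bound the error of the untruncated series from below. In \cite{Lin} this error is Fourier transformed and then averaged over $t\in(0,1)$ by Plancherel's theorem. The result is an in-band term plus an infinite sum of aliased terms. These are estimated by two separate lemmas, using two-sided bounds for Mills' ratio, and the second estimate is subtracted from the first. The subtraction produces the last term of $C_{r,\delta,\varepsilon}$ and forces $\delta<\pi/2$.

We evaluate at $t=\frac12$ and keep all these terms together. At each frequency they add up to the integral of a Gaussian against a {\it nonnegative} square wave. A lower bound then follows by discarding all but two of its pulses. No estimate of the aliased sum is needed, and the Gaussian integrals that remain are handled by a single derivative.

Several ingredients come from earlier work. We keep the usual splitting of the error \cite{Qian,LinZhang}, as well as Lin's test function and the truncation estimates of \cite{Lin,LinZhang}, which we reprove. Lemma \ref{rep} below is the classical aliasing formula for the cardinal series (see Weiss \cite{Weiss} and Brown \cite{Brown}), applied to $f$ times a Gaussian. The midpoint is the classical place to test the sharpness of aliasing bounds, and it is also used in \cite{HuangZhang} to bound the optimal recovery error from below. The derivative \eqref{der} is the standard route to Gordon's inequalities \cite{Gordon}. Our contribution is the observation that positivity at the midpoint replaces the central estimates of \cite{Lin}.

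The same lemma gives an upper bound.

\begin{theorem}\label{upper}
Let $0<\delta<\pi$, $r>0$ and $n\ge2$. Then
\[
\cE_{n,r,\delta}\le2\min\Big\{\sqrt{2\delta},\frac1{\sqrt{2(\pi-\delta)}\,r}\Big\}\frac{e^{-\frac{(\pi-\delta)^2r^2}{2}}}{\pi(\pi-\delta)r}+\frac{re^{-\frac{(n-1)^2}{2r^2}}}{\pi n\sqrt{n-1}}.
\]
\end{theorem}

Since $2\min\{x,y\}\le x+y$, this contains \cite[Theorem 1.3]{Lin}. For the standard variance, the lower and upper bounds in \cite{Lin} carry the factors $n^{-3/2}$ and $n^{-1/2}$. The true power lies between them.

\begin{corollary}\label{order}
Fix $0<\delta<\pi$ and let $r^2=(n-1)/(\pi-\delta)$. Then, as $n\to\infty$,
\[
\sqrt2\,e^{-2}-o(1)\ \le\ \pi\sqrt{\pi-\delta}\,(n-1)\,e^{\frac{(\pi-\delta)(n-1)}2}\,\cE_{n,r,\delta}\ \le\ 1+\sqrt2 .
\]
\end{corollary}

Section 2 contains the proofs. That of Theorem \ref{lower} comes first and does not depend on the other two. Section 3 compares the bounds numerically with those of \cite{Lin}.

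\section{Proof of Theorems \ref{lower} and \ref{upper}}

Throughout, $0<\delta<\pi$, $r>0$, $n\ge2$, $t\in(0,1)$, and
\[
a:=\pi-\delta,\qquad b:=\pi+\delta,\qquad \gamma(u):=\frac r{\sqrt{2\pi}}\,e^{-\frac{r^2u^2}2}.
\]
The probability density $\gamma$ satisfies $\int_\bR e^{ixu}\gamma(u)\,du=e^{-x^2/(2r^2)}$ and
\begin{equation}\label{der}
-\frac{d}{du}\,\frac{\gamma(u)}u=(r^2+u^{-2})\,\gamma(u),\qquad u>0.
\end{equation}
For $f\in\cB_\delta$ write $f-S_{n,r}f=E_1f+E_2f$, where
\begin{align*}
(E_1f)(t)&:=f(t)-\sum_{j\in\bZ}f(j)\sinc(t-j)\,e^{-\frac{(t-j)^2}{2r^2}},\\
(E_2f)(t)&:=\sum_{j\notin(-n,n]}f(j)\sinc(t-j)\,e^{-\frac{(t-j)^2}{2r^2}}.
\end{align*}
The term $E_2f$ will be controlled by
\begin{equation}\label{tail}
\sum_{j\notin(-n,n]}e^{-\frac{(t-j)^2}{2r^2}}\le2\sum_{k=n}^\infty e^{-\frac{k^2}{2r^2}}\le2\int_{n-1}^\infty\frac{x}{n-1}\,e^{-\frac{x^2}{2r^2}}dx=\frac{2r^2}{n-1}\,e^{-\frac{(n-1)^2}{2r^2}}.
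\end{equation}
For $E_1f$ there is an exact formula.

\begin{lemma}\label{rep}
Let $\sigma_t$ be the step function equal to $e^{-2\pi ikt}$ on $[(2k-1)\pi,(2k+1)\pi)$, $k\in\bZ$. For every $f\in\cB_\delta$,
\[
(E_1f)(t)=\frac1{\sqrt{2\pi}}\int_{-\delta}^\delta\hat f(\xi)e^{it\xi}m_t(\xi)\,d\xi,\qquad
m_t(\xi):=\int_\bR\big(1-\sigma_t(v)\big)\gamma(v-\xi)\,dv.
\]
\end{lemma}

\begin{proof}
The function $e^{itv}\sigma_t(v)$ is $2\pi$-periodic and equals $e^{itv}$ on $[-\pi,\pi)$, so its Fourier series is $\sum_j\sinc(t-j)e^{ijv}$. Integrate this series over $\bR$ against $e^{-itv}\gamma(v-\xi)$. This may be done term by term, because the series converges in $L^2(-\pi,\pi)$ and $\sum_k\gamma(\cdot+2k\pi)$ is bounded. We get
\[
1-m_t(\xi)=\sum_{j\in\bZ}\sinc(t-j)\,e^{-\frac{(t-j)^2}{2r^2}}e^{i(j-t)\xi},
\]
and the sum converges uniformly in $\xi$. Now multiply by $\hat f(\xi)e^{it\xi}/\sqrt{2\pi}$, integrate over $[-\delta,\delta]$, and use Fourier inversion.
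\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{lower}]
At $t=\frac12$ the steps of $\sigma_t$ are $(-1)^k$. Hence $1-\sigma_{1/2}(v)$ is nonnegative everywhere, and it equals $2$ for $\pi<|v|<3\pi$. Keeping only these two intervals gives
\begin{equation}\label{pos}
m_{1/2}(\xi)\ge2P(\pi-\xi)+2P(\pi+\xi),\qquad\text{where }P(s):=\int_s^{s+2\pi}\gamma(u)\,du.
\end{equation}
Take the function
\[
f_0(x):=\frac{\sin(\delta(x-\frac12))}{\sqrt{\pi\delta}\,(x-\frac12)},\qquad \widehat{f_0}(\xi)=\frac{e^{-i\xi/2}}{\sqrt{2\delta}}\,{\bf 1}_{[-\delta,\delta]}(\xi),
\]
which has norm $1$ in $\cB_\delta$. By Lemma \ref{rep} and \eqref{pos},
\begin{equation}\label{mid}
(E_1f_0)(\tfrac12)=\frac1{2\sqrt{\pi\delta}}\int_{-\delta}^\delta m_{1/2}(\xi)\,d\xi\ge\frac2{\sqrt{\pi\delta}}\int_a^bP(s)\,ds.
\end{equation}

Put $\rho:=r^2+a^{-2}$. Integrating \eqref{der} shows that
\[
\int_x^y\gamma(u)\,du\ge\frac1\rho\Big(\frac{\gamma(x)}x-\frac{\gamma(y)}y\Big),\qquad a\le x\le y.
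\]
Apply this first on $[s,s+2\pi]$, using $\gamma(s+2\pi)\le e^{-2\pi^2r^2}\gamma(s)$ and $s\le b$. Then apply it on $[a,b]$, using $\gamma(b)=e^{-2\pi\delta r^2}\gamma(a)$. This yields
\[
\int_a^bP(s)\,ds\ge\frac{1-e^{-2\pi^2r^2}}{\rho\, b}\int_a^b\gamma(s)\,ds\ge\frac{1-e^{-2\pi^2r^2}}{\rho^2}\,B\,\gamma(a),\qquad B:=\frac1b\Big(\frac1a-\frac{e^{-2\pi\delta r^2}}b\Big)>0.
\]
The last lower bound equals $D_{r,\delta}\gamma(a)/(2r^4)$, so \eqref{mid} gives
\[
(E_1f_0)(\tfrac12)\ge\frac{D_{r,\delta}}{\pi\sqrt{2\delta}}\,\frac{e^{-\frac{a^2r^2}2}}{r^3}.
\]
For $j\notin(-n,n]$ we have $|j-\frac12|\ge n+\frac12$, and so $|f_0(j)\sinc(\frac12-j)|\le\big(\pi\sqrt{\pi\delta}\,n(n+\frac12)\big)^{-1}$. By \eqref{tail},
\[
|(E_2f_0)(\tfrac12)|\le\frac{2r^2e^{-\frac{(n-1)^2}{2r^2}}}{\pi\sqrt{\pi\delta}\,n(n+\frac12)(n-1)}.
\]
Since $\cE_{n,r,\delta}\ge(E_1f_0)(\frac12)-|(E_2f_0)(\frac12)|$, this proves \eqref{main}.

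It remains to compare the constants. Let $\theta:=2/(2+\varepsilon)<1$. Dropping the last term of $C_{r,\delta,\varepsilon}$ and using $\sin(\delta/2)\le\delta/2$, we find
\[
C_{r,\delta,\varepsilon}\le\frac{2\theta\sin(\delta/2)}{\delta}\cdot\frac1b\Big(\frac\theta a-\frac{e^{-2\pi\delta r^2}}b\Big)\le\frac{2\theta\sin(\delta/2)}{\delta}\cdot\theta B\le\theta^2B.
\]
The hypothesis on $r$ says that $(ar)^{-2}\le\frac\varepsilon2+\frac{\varepsilon^2}4$. It implies $1+(ar)^{-2}\le\frac54(1+\frac\varepsilon2)=\frac5{4\theta}$. It also implies $\pi r>ar>1$, so that $1-e^{-2\pi^2r^2}>1-e^{-2}>\frac45$. Therefore
\[
D_{r,\delta}>2\Big(\frac45\Big)^3\theta^2B=\frac{128}{125}\,\theta^2B>C_{r,\delta,\varepsilon}.\qedhere
\]
\end{proof}

We now turn to the two supplementary results.

\begin{proof}[\bf Proof of Theorem \ref{upper}]
Let $\|f\|_{\cB_\delta}\le1$. The function $|1-\sigma_t|$ is at most $2$ and vanishes on $(-\pi,\pi)$. By \eqref{der}, $\int_s^\infty\gamma(u)\,du\le\gamma(s)/(ar^2)$ for $s\ge a$. Hence
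\[
|m_t(\xi)|\le\frac2{ar^2}\big(\gamma(\pi-\xi)+\gamma(\pi+\xi)\big),\qquad|\xi|\le\delta.
\]
Lemma \ref{rep} and the Cauchy--Schwarz inequality give
\[
|(E_1f)(t)|\le\frac{\|m_t\|_{L^2(-\delta,\delta)}}{\sqrt{2\pi}}\le\frac2{\pi ar}\Big(\int_a^be^{-r^2s^2}ds\Big)^{1/2}.
\]
The last integral is at most $2\delta e^{-a^2r^2}$, and also at most $\int_a^\infty\frac sa e^{-r^2s^2}ds=e^{-a^2r^2}/(2ar^2)$. This gives the first term of the bound.

Next, $\sum_j|f(j)|^2=\|f\|_{\cB_\delta}^2\le1$ by Parseval's identity, and $|\sinc(t-j)|\le1/(\pi n)$ for $j\notin(-n,n]$. By the Cauchy--Schwarz inequality and \eqref{tail} with $r/\sqrt2$ in place of $r$,
\[
|(E_2f)(t)|\le\frac1{\pi n}\Big(\sum_{j\notin(-n,n]}e^{-\frac{(t-j)^2}{r^2}}\Big)^{1/2}\le\frac{re^{-\frac{(n-1)^2}{2r^2}}}{\pi n\sqrt{n-1}}.\qedhere
\]
\end{proof}

\begin{proof}[\bf Proof of Corollary \ref{order}]
Put $h:=1/(n-1)$, so that $ahr^2=1$. Both exponentials in Theorem \ref{upper} equal $q:=e^{-a(n-1)/2}$, and that theorem gives
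\[
\cE_{n,r,\delta}\le\Big(\sqrt2\,h+\frac1n\Big)\frac q{\pi\sqrt a}\le(1+\sqrt2)\frac{hq}{\pi\sqrt a}.
\]
For the lower bound we concentrate the spectrum at the edges of the band. Let $n$ be so large that $h\le\delta$. Define $f_1\in\cB_\delta$, of norm $1$, by $\widehat{f_1}(\xi):=e^{-i\xi/2}/\sqrt{2h}$ for $\delta-h\le|\xi|\le\delta$ and $\widehat{f_1}(\xi):=0$ otherwise. On the support of $\widehat{f_1}$ we have $\pi-|\xi|\in[a,a+h]$, so \eqref{pos} gives
\[
m_{1/2}(\xi)\ge2\int_{a+h}^{a+2h}\gamma(u)\,du\ge2h\,\gamma(a+2h).
\]
By Lemma \ref{rep},
\[
(E_1f_1)(\tfrac12)\ge\sqrt{\frac h\pi}\cdot2h\,\gamma(a+2h)=\sqrt2\,e^{-2-2h/a}\,\frac{hq}{\pi\sqrt a}.
\]
Finally, $|f_1|\le\sqrt{h/\pi}$ by Fourier inversion, so \eqref{tail} gives $|(E_2f_1)(\frac12)|\le\sqrt{h/\pi}\cdot\frac{2q}{\pi na}=o(hq)$.
\end{proof}

\section{Numerical comparison}

We illustrate the bounds with the parameters of \cite[Section 3]{Lin}, namely $\delta=\pi/4$, $\varepsilon=1/7$ and $r^2=(n-1)/(\pi-\delta)$. In Table \ref{tab}, the columns for Theorems \ref{lower} and \ref{upper} are rounded values of the formulas above. The other three columns are quoted from \cite{Lin}, including the error observed there for $f_0$. No proof depends on these numbers.

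\begin{table}[htbp]
\centering\small
\begin{tabular}{|c|c|c|c|c|c|}\hline
$n$&Lower bound \cite{Lin}&Theorem \ref{lower}&Error for $f_0$ \cite{Lin}&Theorem \ref{upper}&Upper bound \cite{Lin}\\ \hline
7&7.58e-07&7.24e-06&1.61e-05&6.68e-05&1.36e-04\\ \hline
13&3.57e-10&2.52e-09&5.28e-09&2.93e-08&7.48e-08\\ \hline
19&2.08e-13&1.25e-12&2.50e-12&1.68e-11&4.96e-11\\ \hline
\end{tabular}
\caption{Lower and upper bounds for $\delta=\pi/4$.}\label{tab}
\end{table}

\end{document}
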